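# A Short Proof of Consistency for Bayesian Bootstraps Based on Data Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give an elementary consistency proof for the bag of little Bayesian bootstraps and the subsampled double Bayesian bootstrap of Barrientos and Peña (2020). After the weights are rounded, two posterior draws become a row contrast and a column contrast in a table of independent empirical processes, and their limit follows from the definition of a Donsker class. At the level of processes, the result holds for all subset sizes that tend to infinity. For functionals, we show that Hadamard differentiability alone guarantees consistency if and only if the ratio of sample size to subset size is bounded. Uniform differentiability removes this restriction.

## 1 Introduction

The Bayesian bootstrap (BB; Rubin, 1981) quantifies uncertainty by placing Dirichlet weights on the observations. Each draw involves all $n$ of them, which is impractical for very large datasets. One remedy is to work with subsets of size $b$ and rescale the weights so that each subset imitates a sample of size $n$.

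Two frequentist methods follow this idea: the bag of little bootstraps (BLB; Kleiner et al., 2014) and the subsampled double bootstrap (Sengupta et al., 2016). Barrientos and Peña (2020) introduced Bayesian versions, the bag of little Bayesian bootstraps (BLBB) and the subsampled double Bayesian bootstrap (SDBB). Their main theorem says that BLBB summaries approximate BB summaries for Hadamard differentiable functionals on a Donsker class. A second theorem says the same of the SDBB.

In this paper, we prove both results with one argument. We take two posterior draws, round their weights to finitely many values, and cross-classify the observations by their two rounded weights. The cells of this table carry independent, unweighted empirical processes. The empirical process of the subset is the grand total, and the two draws are a row contrast and a column contrast. These three combinations are orthogonal, so their Gaussian limits are independent. Consistency then follows from a variance computation.

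The statement needs a correction. Barrientos and Peña give their formal theorems in a supplement that we have not seen. We take the hypotheses from their Sections 2.1 and 2.2 and from the result they follow, Theorem 1 of Kleiner et al. (2014), which allows any $b\to\infty$ and a fixed number of subsets. **In that generality, the assertion for nonlinear functionals is false.** We prove it, with no added hypothesis, whenever $n/b$ is bounded, and we give a counterexample for every other sequence $b\to\infty$. For the processes themselves, and for uniformly differentiable functionals, we prove it for every $b\to\infty$.

The existing arguments that we know fall into two groups. The first, which includes that of Barrientos and Peña, combines a functional delta method with the theory of exchangeably weighted bootstraps (Præstgaard and Wellner, 1993; van der Vaart and Wellner, 1996, Section 3.6.2). That theory rests on a central limit theorem for rank statistics and on an equicontinuity argument that compares sampling with and without replacement. The second group uses multiplier central limit theorems (van der Vaart and Wellner, 1996, Section 2.9). These are stated for a fixed weight distribution, and their proofs use symmetrization, equicontinuity in mean, and a finite-dimensional limit theorem. Our proof uses none of these empirical-process tools, and it allows the weight distribution to change with $n$.

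Several of our ingredients are classical. The use of two replicates is due to Hoeffding (1952) and was developed for the bootstrap by Bücher and Kojadinovic (2019). Our bound on the rounding error is a simple form of the multiplier inequality (Giné and Zinn, 1984), proved along the lines of Ledoux and Talagrand (1991, Chapter 10). Normalized independent weights appear in Lo (1991), and approximation by step functions is familiar from rank statistics (Hájek, 1961). We have not seen the reduction to a two-way table, or the counterexamples, elsewhere.

Section 2 sets the notation and states the results for the BLBB and SDBB. Section 3 shows why the hypotheses are needed, and Section 4 is a brief discussion. Complete proofs are in the supplementary material that follows it.

## 2 Consistency of data-subsetting for the Bayesian bootstrap

Let $X_1,X_2,\ldots$ be independent with law $P_0$. As usual, they are coordinates of a product space, and all other randomness is defined on further factors. Let $\mathcal F$ be a class of measurable functions such that $Z_i=\delta_{X_i}-P_0$ belongs to $\ell^\infty(\mathcal F)$, the space of bounded functions on $\mathcal F$ with the supremum norm. We assume throughout that $\mathcal F$ is $P_0$-Donsker, that is,
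$$
\mathbb G_m=m^{-1/2}\sum_{i=1}^m Z_i\rightsquigarrow\mathbb G ,
$$
where $\mathbb G$ is a tight centered Gaussian element and $\rightsquigarrow$ denotes weak convergence. No further measurability condition is placed on $\mathcal F$.

The functional $T$ takes values in a normed space. Its domain is a subset of $P_0+\ell^\infty(\mathcal F)$ that contains $P_0$ and the weighted empirical measures. So that posterior distributions exist, $T(\sum_i w_i\delta_{x_i})$ is taken to be Borel measurable in $w$.

Let $\mathbb D_0$ be a linear subspace in which $\mathbb G$ takes its values, and let $\dot T$ be continuous and linear on $\mathbb D_0$. Consider the requirement
$$
\frac{T(Q_m+t_my_m)-T(Q_m)}{t_m}\to\dot Ty
\quad\text{whenever } 0<t_m\to0,\ \ y_m\to y\in\mathbb D_0, \tag{1}
$$
with both arguments in the domain of $T$. The functional is *Hadamard differentiable* at $P_0$, tangentially to $\mathbb D_0$, if (1) holds with $Q_m=P_0$. The differentiability is *uniform* if (1) holds for all $Q_m\to P_0$ (see van der Vaart and Wellner, 1996, Section 3.9; Beutner and Zähle, 2016). We write $\mu$ for the law of $\dot T\mathbb G$.

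Let $b=b_n\le n$ and $a=n/b$. For $I\subset\{1,\ldots,n\}$ with $|I|=b$, let $\pi_I$ be the distribution, given the data, of
$$
\sqrt n\Big\{T\Big(\sum_{i\in I}W_i\delta_{X_i}\Big)-T\Big(\frac1b\sum_{i\in I}\delta_{X_i}\Big)\Big\},
\qquad (W_i)_{i\in I}\sim\mathrm{Dirichlet}(a,\ldots,a). \tag{2}
$$
When $I=\{1,\ldots,b\}$, we call this variable $\phi_n$ and its conditional distribution $\pi_{b,n}$. The BB posterior is $\pi^{\rm BB}=\pi_{n,n}$.

We write $\pi h=\int h\,d\pi$ and $d(\pi,\mu)=\sup_{h\in\mathrm{BL}}|\pi h-\mu h|$, where $\mathrm{BL}$ is the set of 1-Lipschitz functions bounded by 1 in absolute value. A *summary* $\xi$ is a vector-valued function of a distribution. We require only that $\xi$ be $d$-continuous at $\mu$. This holds for every weakly continuous summary and, for $T$ with values in $\mathbb R^p$, for marginal quantiles and lengths of equal-tailed credible intervals.

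### 2.1 Bag of little Bayesian bootstraps

The BLBB chooses $s\le n/b$ disjoint index sets $\mathcal I_1,\ldots,\mathcal I_s$ of size $b$, independently of the data, and averages their summaries.

**Theorem 1.** *Let $T$ be Hadamard differentiable at $P_0$ tangentially to $\mathbb D_0$, and let $b\to\infty$. Suppose that at least one of the following holds:*

*(a) $n/b$ is bounded;*

*(b) the differentiability is uniform;*

*(c) $\dot T$ has a continuous linear extension to $\ell^\infty(\mathcal F)$ and, for some $\alpha>0$, we have $n=o(b^{1+\alpha})$ and*
$$\|T(Q)-T(P_0)-\dot T(Q-P_0)\|=O(\|Q-P_0\|^{1+\alpha})\quad\text{as }Q\to P_0 .$$

*Then $d(\pi_{b,n},\mu)\to0$ and $d(\pi^{\rm BB},\mu)\to0$ in outer probability. If $\xi$ is continuous at $\mu$ and $s$ is bounded, then*
$$
\frac1s\sum_{j=1}^s\xi(\pi_{\mathcal I_j})-\xi(\pi^{\rm BB})\to0\quad\text{in outer probability.} \tag{3}
$$
*The same holds for arbitrary $s\le n/b$ if, in addition, the variables $\|\xi(\pi_{b,n})\|$ have uniformly integrable measurable majorants, as they do when $\xi$ is bounded.*

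Under (a), $s$ is automatically bounded, so (3) includes the average over all $n/b$ subsets. The map $T(Q)=Q-P_0$ satisfies (b), so the BLBB process converges conditionally to $\mathbb G$ for every $b\to\infty$. Condition (c) with a quadratic remainder allows $b=n^\gamma$ for any $\gamma\in(1/2,1]$.

**Example 1.** (Smooth functions of moments) Let $T(Q)=g(\int\rho\,dQ)$, where $\rho$ is a square-integrable vector and $g$ is measurable and continuously differentiable near $\int\rho\,dP_0$. Take $\mathcal F$ to be the components of $\rho$. Condition (b) holds by the mean value theorem. This covers weighted least squares when the data have finite fourth moments and the covariates have an invertible second-moment matrix.

### 2.2 Subsampled double Bayesian bootstrap

The SDBB draws (2) with a new, uniformly chosen set $I$ each time. Its distribution given the data is therefore
$$
\pi^{\rm SDBB}=\binom nb^{-1}\sum_{|I|=b}\pi_I . \tag{4}
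$$

**Theorem 2.** *Under the conditions on $T$ and $b$ in Theorem 1, $d(\pi^{\rm SDBB},\mu)\to0$ in outer probability. If $\xi$ is continuous at $\mu$, then*
$$
\xi(\pi^{\rm SDBB})-\xi(\pi^{\rm BB})\to0\quad\text{in outer probability.} \tag{5}
$$

Because $d(\cdot,\mu)$ is convex, this follows from Theorem 1 with no separate analysis of the SDBB process.

## 3 Counterexamples

### 3.1 Size of the subsets

Both measures in (2) lie at distance of order $b^{-1/2}$ from $P_0$. Differentiability at $P_0$ linearizes $T$ with an error of smaller order than $b^{-1/2}$, but (2) multiplies that error by $\sqrt n$. No other method of proof can avoid this obstacle.

**Proposition 1.** *Let $b\to\infty$ with $n/b$ unbounded. There exist a law $P_0$, a Donsker class consisting of one function, a real functional that is Hadamard differentiable at $P_0$, and a bounded weakly continuous summary for which (5) fails and (3) fails for every choice of $s$.*

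The same construction works with multinomial weights, so Theorem 1 of Kleiner et al. (2014), as stated in arXiv:1112.5016, also needs an additional hypothesis. For small subsets, a familiar functional already fails.

**Example 2.** (Median) Let $P_0$ be uniform on $(0,1)$, let $\mathcal F$ consist of the indicators of the half-lines $(-\infty,x]$, and let $T$ be the median. This functional is tangentially Hadamard differentiable (van der Vaart, 1998, Lemma 21.3), with $\mu=N(0,1/4)$.

Take $b$ odd. The total weights strictly below and strictly above the median of the subset each have mean $1/2-1/(2b)$ and variance at most $1/(4n)$. If both are less than $1/2$, then (2) is zero. Chebyshev's inequality gives $\pi_I(\{0\})\ge1-2b^2/n$ almost surely. Thus, if $b=o(\sqrt n)$, the 95% intervals of the BLBB and SDBB eventually have length zero. The length for the BB tends to about 1.96.

### 3.2 Number of subsets

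Kleiner et al. (2014) remark that growing $s$ appears to require a condition such as uniform integrability. For the BLBB, some condition is needed even when $T$ is linear.

**Example 3.** (Mean) Let $P_0=N(0,1)$, let $T$ be the mean, and take the weakly continuous summary $\xi(\pi)=\exp\{(\int e^{-y^2}\pi(dy))^{-4}\}$. Fix $b\ge2$ and let $\hat\sigma^2=b^{-1}\sum_{i\le b}(X_i-\bar X_b)^2$. As $n\to\infty$, identity (7) below and the asymptotic normality of the Gamma distribution give $\pi_{b,n}\to N(0,\hat\sigma^2)$. Hence $\xi(\pi_{b,n})\to\exp\{(1+2\hat\sigma^2)^2\}$, which has infinite mean.

By truncation and Chebyshev's inequality, the average of $\lfloor n/b\rfloor$ independent summaries tends to infinity in probability. By a diagonal argument, this remains true if $b\to\infty$ slowly enough, whereas $\xi(\pi^{\rm BB})$ has a finite limit.

## 4 Discussion

We have derived the consistency of the BB, BLBB, and SDBB from the Donsker property, applied to the cells of a finite table. The only estimate for empirical processes that the proof needs is a bound on the rounding error.

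The argument also separates the role of the weights from that of the functional. The weights behave correctly for every $b\to\infty$. Restrictions on $b$ arise only because $T$ is expanded around the empirical measure of a subset. It would be useful to find the smallest admissible subset sizes for functionals that satisfy neither (b) nor (c). Summaries that are not weakly continuous, such as standard deviations, require additional moment bounds, which we have not considered.

## Supplementary Material

Section S1 bounds the rounding error, Section S2 finds the limit of two posterior draws, and Section S3 deduces Theorems 1 and 2. Section S4 proves Proposition 1.

Besides the portmanteau theorem and Slutsky's lemma, we use three general facts (van der Vaart and Wellner, 1996, Sections 1.2–1.4 and 1.11).

- **(F1)** A real map $Y$ has a least measurable majorant $Y^*$, and $\Pr^*(Y>t)=\Pr(Y^*>t)$. If $Y$ depends on only some factors of a product space, $Y^*$ can be computed on those factors.
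- **(F2)** Finitely many sequences that are defined on separate factors, and converge weakly to tight limits, converge jointly to independent limits.
- **(F3)** (Extended continuous mapping) Let $Y_n\rightsquigarrow Y$, where $Y$ is tight with values in a set $D$, and let $\psi$ be continuous on $D$. Suppose that $Y_n$ takes values in the domain of $\psi_n$, and that $\psi_n(y_n)\to\psi(y)$ whenever $y_n\to y\in D$ along a subsequence with $y_n$ in that domain. Then $\psi_n(Y_n)\rightsquigarrow\psi(Y)$.

### S1 Rounding error

Write $S_I=\sum_{i\in I}Z_i$ and $\|r\|_3=(E|r|^3)^{1/3}$.

**Lemma 1.** *There is a constant $C$, depending only on $\mathcal F$ and $P_0$, such that for all $b$ and all i.i.d. real variables $r_i$ independent of the data,*
$$
E^*\Big\|b^{-1/2}\sum_{i=1}^b r_iZ_i\Big\|\le C\|r_1\|_3 .
$$

*Proof.* Let $M_I=\|S_I\|^*$. By (F1), the law of $M_I$ depends only on $|I|$, and disjoint sets give independent variables. We first recall why
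$$
EM_I\le K\sqrt{|I|}\quad\text{for some constant }K. \tag{6}
$$

By the Donsker property, $M_I/\sqrt{|I|}$ is bounded in probability as $|I|\to\infty$. Letting $m\to\infty$ in $M_{\{1\}}\le M_{\{1,\ldots,m\}}+M_{\{2,\ldots,m\}}$ shows that $M_{\{1\}}$, and so every $M_I$, is almost surely finite. Hence there is $c$ with $\Pr(M_I>c\sqrt{|I|})\le1/3$ for all $I$.

Take $k$ disjoint blocks of size $m$, let $A_j$ be the union of the first $j$, and put $t=c\sqrt{km}$. Given that $j$ is the first index with $M_{A_j}>2t$, we have $M_{A_k\setminus A_j}\le t$ with probability at least $2/3$, and then $M_{A_k}>t$. Therefore $\Pr(\max_jM_{A_j}>2t)\le1/2$, which is Ottaviani's inequality. Outside this event, every block $B$ has $M_B\le4t$. So $p=\Pr(M_B>4t)$ satisfies $(1-p)^k\ge1/2$, and $p\le1/k$. With $k=l^2$ this reads $\Pr(M_B>4cl\sqrt m)\le l^{-2}$, and summing over $l$ gives (6).

Now suppose that $r_i\ge0$, and let $I(t)=\{i\le b:r_i>t\}$. Then $\sum_ir_iZ_i=\int_0^\infty S_{I(t)}\,dt$, whose norm is at most the measurable variable $\int_0^\infty M_{I(t)}\,dt$. By (6) and the inequalities of Jensen and Markov,
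$$
b^{-1/2}\int_0^\infty EM_{I(t)}\,dt
\le K\int_0^\infty\sqrt{\Pr(r_1>t)}\,dt
\le K\int_0^\infty\min\{1,(\|r_1\|_3/t)^{3/2}\}\,dt=3K\|r_1\|_3 .
$$
Splitting a general $r_i$ into positive and negative parts gives $C=6K$. ∎

### S2 Two posterior draws

Let $W$ and $W'$ be independent $\mathrm{Dirichlet}(a,\ldots,a)$ vectors of length $b$. Put $\mathbb H_n=\sqrt n\sum_{i\le b}(W_i-1/b)Z_i$. A prime on any quantity means that it is computed from the second set of weights and the same data.

**Lemma 2.** *If $b\to\infty$, then $(\mathbb G_b,\mathbb H_n,\mathbb H_n')$ converges weakly to three independent copies of $\mathbb G$.*

*Proof.* Let $U_i,U_i'$ be independent and uniform on $(0,1)$. For a function $q$ on $(0,1)$, define
$$
L_b(q)=b^{-1/2}\sum_{i\le b}q(U_i)Z_i,\qquad V_b(q)=\big(\mathbb G_b,L_b(q),L_b'(q)\big).
$$
Call $q$ *standardized* if $\int q=0$ and $\int q^2=1$. Let $V$ be a triple of independent copies of $\mathbb G$.

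*Step 1: the table.* Let $q$ be a standardized step function, with values $v_1,\ldots,v_k$ on $k$ intervals of equal length. Form the cells
$$
I_{jl}=\{i\le b:\lceil kU_i\rceil=j,\ \lceil kU_i'\rceil=l\},
$$
and put $Y_{jl}=kb^{-1/2}S_{I_{jl}}$. Almost surely, $|I_{jl}|/b\to k^{-2}$. Given the cells, the $Y_{jl}$ are rescaled empirical processes of disjoint samples. By the Donsker property and (F2), they converge jointly to $k^2$ independent copies of $\mathbb G$. For each $b$ there are finitely many configurations of cells, so outer expectations can be averaged over them. Bounded convergence then gives the same limit unconditionally. Now
$$
V_b(q)=\sum_{j,l}\Big(\frac1k,\frac{v_j}k,\frac{v_l}k\Big)Y_{jl},
$$
and the three arrays of coefficients are orthonormal in $\mathbb R^{k\times k}$. Orthonormal combinations of independent copies of a centered Gaussian process are again independent copies. Hence $V_b(q)\rightsquigarrow V$.

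*Step 2: rounding.* Let $q_n$ be the quantile function of $(\Gamma-a)/\sqrt a$, where $\Gamma\sim\mathrm{Gamma}(a,1)$. It is monotone and standardized, and $\int q_n^4=3+6/a\le9$. By Helly's selection theorem and this moment bound, every subsequence has a further subsequence along which $q_n$ converges in $L^3$ to a standardized function. We work along such a subsequence.

Given $\epsilon>0$, approximate the limit by a step function on equal intervals and standardize it. This yields $q$ as in Step 1 with $\|q_n-q\|_3<\epsilon$ for large $n$. By Lemma 1,
$$
E^*\|V_b(q_n)-V_b(q)\|\le2C\epsilon ,
$$
where the norm of a triple is the sum of its three norms. Step 1 now gives $\limsup|E^*h(V_b(q_n))-Eh(V)|\le2C\epsilon$ for each $h\in\mathrm{BL}$. Since $\epsilon$ and the first subsequence were arbitrary, $V_b(q_n)\rightsquigarrow V$.

*Step 3: normalization.* Represent the weights as $W_i=\Gamma_i/\sum_j\Gamma_j$ with $\Gamma_i=a+\sqrt a\,q_n(U_i)$, and let $\bar q=b^{-1}\sum_iq_n(U_i)$. Since $n=ab$,
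$$
\mathbb H_n=\frac{L_b(q_n)-\bar q\,\mathbb G_b}{1+\bar q/\sqrt a}. \tag{7}
$$
The same identity holds with primes. As $E\bar q^{\,2}=1/b\to0$ and $a\ge1$, Slutsky's lemma completes the proof. ∎

### S3 Proofs of Theorems 1 and 2

*Proof of Theorem 1. Step 1: applying the functional.* We have $\phi_n=\psi_n(\mathbb G_b,\mathbb H_n)$, where
$$
\psi_n(x,y)=\sqrt n\big\{T(P_0+b^{-1/2}x+n^{-1/2}y)-T(P_0+b^{-1/2}x)\big\}.
$$
Suppose that $(x_n,y_n)\to(x,y)\in\mathbb D_0^2$ along a subsequence. Then $\psi_n(x_n,y_n)\to\dot Ty$ in each of the three cases.

- Under (a), we may assume that $a\to a_0$. Adding and subtracting $T(P_0)$ and using (1) twice gives the limit $\dot T(\sqrt{a_0}\,x+y)-\dot T(\sqrt{a_0}\,x)=\dot Ty$.
- Under (b), the assertion is (1) with $Q_n=P_0+b^{-1/2}x_n$.
- Under (c), $\psi_n(x_n,y_n)=\dot Ty_n+O(n^{1/2}b^{-(1+\alpha)/2})$.

By Lemma 2 and (F3),
$$
(\phi_n,\phi_n')\rightsquigarrow\mu\otimes\mu. \tag{8}
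$$

*Step 2: conditioning on the data.* Fix $h\in\mathrm{BL}$. Let $H$ and $\underline H$ be the least measurable majorant and greatest measurable minorant of $h(\phi_n)$, viewed as functions of the data $\mathcal X$ and of $W$. By (8), $E(H-\underline H)\to0$, and so $(H,H')$ converges in law to two independent variables with mean $\mu h$. Since $H$ and $H'$ are bounded and conditionally i.i.d.,
$$
E\big[\{E(H\mid\mathcal X)-\mu h\}^2\big]=E\big[(H-\mu h)(H'-\mu h)\big]\to0 .
$$
As $E(\underline H\mid\mathcal X)\le\pi_{b,n}h\le E(H\mid\mathcal X)$, it follows that $\pi_{b,n}h\to\mu h$ in outer probability.

To make this uniform in $h$, take a compact set $A$ with $\mu(A)>1-\epsilon$ and put $h_0=\min\{1,\mathrm{dist}(\cdot,A)\}$. By the Arzelà–Ascoli theorem, there are $h_1,\ldots,h_m\in\mathrm{BL}$ such that each $h\in\mathrm{BL}$ is within $\epsilon$ of some $h_j$ on $A$. Then $|h-h_j|\le\epsilon+2h_0$ everywhere, so
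$$
d(\pi_{b,n},\mu)\le6\epsilon+3\max_{0\le j\le m}|\pi_{b,n}h_j-\mu h_j| .
$$
Hence $d(\pi_{b,n},\mu)\to0$ in outer probability. The choice $b=n$ satisfies (a), which gives the result for $\pi^{\rm BB}$.

*Step 3: summaries.* By continuity, $\xi(\pi^{\rm BB})\to\xi(\mu)$ in outer probability, and $D_n=\|\xi(\pi_{b,n})-\xi(\mu)\|^*\to0$ in probability. The sets $\mathcal I_j$ take finitely many values and are independent of the data. Each $\|\xi(\pi_{\mathcal I_j})-\xi(\mu)\|$ therefore has a measurable majorant distributed as $D_n$. For bounded $s$, a union bound gives (3). Under uniform integrability, the average of these majorants has mean $ED_n\to0$, which gives (3) for arbitrary $s$. ∎

*Proof of Theorem 2.* By (4), $d(\pi^{\rm SDBB},\mu)$ is at most the average of the $d(\pi_I,\mu)$. Since $d\le2$, Theorem 1 gives
$$
E^*d(\pi^{\rm SDBB},\mu)\le E^*d(\pi_{b,n},\mu)\to0 .
$$
Continuity of $\xi$ at $\mu$ yields (5). ∎

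### S4 Proof of Proposition 1

Let $P_0=N(0,1)$, $\mathcal F=\{x\mapsto x\}$, and $T(Q)=\tau(\int x\,dQ)$, with $\tau$ defined as follows. Choose a subsequence along which $a\to\infty$ and $b$ at least quadruples at each step. The intervals $J_n=[b^{-1/2},2b^{-1/2})$ are then disjoint. Cut $J_n$ into $k_n=\lceil a^{1/4}\rceil$ equal half-open pieces, and let $\tau$ send each piece to its left endpoint. Elsewhere, let $\tau(x)=x$. On $J_n$ we have $|\tau(x)-x|\le x/k_n$, so $\tau'(0)=1$. Thus $T$ is Hadamard differentiable at $P_0$, and $\mu=N(0,1)$.

Along the subsequence, consider the event that $\bar X_b$ lies in the middle third of a piece of $J_n$ and that $\hat\sigma^2=b^{-1}\sum_{i\le b}(X_i-\bar X_b)^2\le2$. The standard normal density exceeds $0.051$ on $[1,2]$, so this event has probability at least $0.017-o(1)$.

Given the data, $\sum_iW_iX_i$ has mean $\bar X_b$ and variance $\hat\sigma^2/(n+1)$. On the event above, Chebyshev's inequality shows that it leaves the piece containing $\bar X_b$ with conditional probability at most
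$$
\frac{2}{n+1}\,\big(3k_n\sqrt b\big)^2\le\frac{18k_n^2}{a}\to0 .
$$
If it stays in that piece, then $\phi_n=0$. Hence $\liminf\Pr(\phi_n=0)\ge0.017$ along the subsequence.

Finally, let $\xi(\pi)=\pi h$ with $h(y)=\max\{0,1-100|y|\}$. For any $s$, both the BLBB average and $\xi(\pi^{\rm SDBB})$ have expectation $Eh(\phi_n)\ge0.017-o(1)$. By Theorem 1 with $b=n$, $E\xi(\pi^{\rm BB})\to\mu h<0.004$. The differences in (3) and (5) are bounded and their means do not tend to zero, so they do not tend to zero in probability. ∎
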